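\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Quantized regulation of plants with integrators:\\
a resolution threshold and a $\log\log T$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a known, noise-free, single-input single-output discrete-time
linear plant with $n\ge1$ integrators and otherwise stable poles. Input and
output are uniformly quantized, and an unknown constant disturbance acts on the
input. We ask how many of the first $T$ quantized errors must be nonzero, for
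almost every disturbance and initial state. Let $G$ be the modulus of the first
nonzero Markov parameter, in sensor steps per actuator step. If $G>1$, the
number is $\Theta(T)$ for every bounded solution. If $G<1$ and the plant is
minimum phase, the optimal number is $\Theta(\log\log T)$, and a switched
controller attains it while eventually using only two adjacent sensor values.
If the plant has a nonzero stable pole and the actuator is fine enough, then,
whatever the zeros, the optimum is $\ln\ln T/\ln\lambda+O(1)$, where
$\lambda>1$ solves $n\lambda^{n+1}=\lambda^n+\dots+\lambda+1$. For one
integrator $\lambda$ is the golden ratio. For the pure integrator with $G<1$
the same law holds with $\lambda=(1+\sqrt3)/2$.
\end{abstract}

\section{Introduction}

This paper is about how well a linear plant can be regulated against a constant
disturbance when its actuator and its sensor both have a fixed resolution.

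The best that can be observed in such a loop is a quantized error equal to
zero. Papadopoulos, Terraneo, Leva and Prandini \cite{PTLP} set this goal for
an integrator with unit delay and equal actuator and sensor steps, a model of
clock synchronization and task scheduling. They proved that a switched PI
controller has an invariant set in which the quantized error takes at most two
adjacent values. In that set the quantized error is still nonzero for a fixed
fraction of the time, namely the distance of the disturbance from the nearest
integer. They left the extension to other plants open.

Call a time at which the quantized error is nonzero a \emph{miss}, and let
$V(T)$ be the number of misses up to time $T$. We study how small $V(T)$ can be
made by any causal controller. The plant is known and noise-free. It has
arbitrary order and delay, $n\ge1$ integrators, and otherwise stable poles. Let
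$G$ be the size, in sensor steps, of the first output change caused by one
actuator step. For almost every disturbance and initial state we prove the
following (Corollary~\ref{cor:main}).
\begin{itemize}
\item \emph{A threshold.} If $G>1$, every bounded solution misses with positive
frequency. If $G<1$ and the plant is minimum phase, the optimal $V(T)$ has
order $\ln\ln T$.
\item \emph{An exact law.} If the plant has a nonzero stable pole and the
actuator is fine enough, the optimal $V(T)$ is $\ln\ln T/\ln\lambda+O(1)$, where
$n\lambda^{n+1}=\lambda^n+\dots+1$. The constant depends only on the number of
integrators.
\item \emph{A second exact law.} If $n=1$, there is no nonzero stable pole and
the actuator is fine enough, the optimum over bounded solutions has
$\lambda=(1+\sqrt3)/2$. For the integrator of \cite{PTLP} this holds whenever
$G<1$. The case $G=1$ treated there is critical: the $\ln\ln T$ rate fails.
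\end{itemize}
Our controllers also eventually confine the quantized error to $\{0,1\}$. This
extends the unit excursion of \cite{PTLP} to the plants covered by our upper
bounds.

Earlier work on quantized control is mostly concerned with the size of the
error. Fixed quantizers generally allow only practical stability
\cite{Delchamps}, and \cite{PB} designs invariant sets under assigned input and
output quantizers. The first Markov parameter also gives the worst-case error
of optimal dynamic input quantizers for minimum-phase plants \cite{AS}, a
problem without a quantized sensor. For stable power converters, a standard
condition against limit cycles is that one actuator step move the steady-state
output by less than one sensor step \cite{PS,Peng}. That condition cannot hold
for a plant with an integrator, and $G<1$ takes its place. It is also known
that the timing of events carries information \cite{KB,KTCF}, and
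\cite{PHL} characterizes the average rate of non-free symbols needed for
stabilization. Those works design the encoder or the triggering rule. Here the
sensor is fixed, and the optimal average rate in the $\ln\ln T$ regime is zero.

The ideas closest to ours come from online pricing. Kleinberg and Leighton
\cite{KL} obtained doubly logarithmic regret by approaching an unknown
threshold slowly from its cheap side, and \cite{LPS} gives a multidimensional
theory based on volumes of consistent sets. We borrow both ideas. Our problem
differs in that the uncertainty grows with time, and the threshold can be
approached only through the plant, with integer inputs. We also use
set-membership estimation \cite{Schweppe}, and the description of integrator
chains by polynomials modulo one that is familiar from sigma-delta modulation
\cite{GT}.

Section~\ref{sec:scheme} states the problem, settles the case $G>1$ and
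describes the controller. Section~\ref{sec:inv} analyzes the controller,
assuming that the edge of the zero bin can be reached accurately, and
Section~\ref{sec:reach} proves that it can. Section~\ref{sec:lower} gives the
lower bounds and collects the results. Section~\ref{sec:end} lists what remains
open.

\section{Control problem and switched scheme}\label{sec:scheme}

\subsection{Notation}

We write $\rho(z)$ for the integer nearest to $z$, with ties rounded away from
zero, and $\langle z\rangle=|z-\rho(z)|$. The forward difference is $\Delta$,
and $(h*x)(k)=\sum_jh_jx(k-j)$. The space of real polynomials of degree at most
$m$ is $\Pi_m$, with Lebesgue measure on the coefficients, and
$\|f\|_{[t]}=\max_{[0,t]}|f|$. Constants $C,c>0$ may change from line to line.
They never depend on time, and they are called \emph{uniform} if they do not
depend on the disturbance or the initial state either.

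\begin{definition}[Diophantine numbers]
The set $\mathcal D$ consists of those $\alpha$ for which there is $c>0$ with
$\langle m\alpha\rangle\ge c/(m\ln^2 2m)$ for all integers $m\ge1$.
\end{definition}
By the Borel--Cantelli lemma, almost every real number is in $\mathcal D$.

\begin{definition}[Growth exponent]
For $0<\beta\le1$, $\lambda_n(\beta)$ is the unique root $\lambda>1$ of
\begin{equation}\label{eq:lambda}
(\lambda-1)\sum_{l=1}^n l\lambda^l=\beta,\qquad\text{that is,}\qquad
n\lambda^{n+1}=\lambda^n+\dots+\lambda+\beta .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:poly}
Let $t\ge2n+2$ be an integer, and let $f\in\Pi_n$ satisfy $|f|\le1$ at the
integers of $[t/2,t]$. Then the coefficients of $z\mapsto f(tz)$ are bounded in
terms of $n$. In particular $\|f\|_{[4t]}\le C$ and $\|f'\|_{[4t]}\le C/t$.
\end{lemma}
\begin{proof}
Apply Lagrange interpolation at $n+1$ integers of $[t/2,t]$ that are at least
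$ct$ apart.
\end{proof}

\subsection{The plant}

The loop is
\begin{equation}\label{eq:plant}
e=\frac{H(z)}{(1-z^{-1})^n}\,(gu+d),\qquad y(k)=\rho(e(k)),\qquad u(k)\in\Z .
\end{equation}
Here $n\ge1$, $g>0$ is the actuator step, and $H(z)=\sum_{j\ge r}h_jz^{-j}$ is
real rational, with $r\ge1$, $h_r\ne0$, $H(1)\ne0$, and all poles in $|z|<1$.
Changing the signs of $u$ and $d$ if necessary, we assume $H(1)>0$. The
disturbance $d\in\R$ and the initial state $\xi_0$ of a minimal realization are
unknown, with no prior bound. We set
\[
G=g|h_r|,\qquad \alpha=d/g,\qquad V(T)=\#\{0\le k\le T:\ y(k)\ne0\}.
\]
The plant \emph{has a lag} if $H$ has a nonzero pole; otherwise $h$ has finite
support. It is \emph{minimum phase} if all zeros of $H$ lie in $|z|<1$. A
\emph{controller} is any sequence of maps $(y(0),\dots,y(k))\mapsto u(k)$. A
solution is \emph{bounded} if $u$ and $e$ are bounded. The system of
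\cite{PTLP} is $n=1$, $H=z^{-1}$, $g=1$.

Let $s$ be the $n$-fold running sum of $u$, with $s(k)=0$ for $k<0$. Choosing
the integer $u(k)$ is the same as choosing the integer $s(k)$, and
\begin{equation}\label{eq:dec}
e(k)=p(k)+w(k)+g(h*s)(k),\qquad k\ge0 .
\end{equation}
Here $p\in\Pi_n$ satisfies $\Delta^np=H(1)d$, and $w$ lies in the space
$\mathcal W$ of responses of the stable modes, so it decays exponentially. The
linear map $(\xi_0,d)\mapsto(p,w)$ is injective by observability. Counting
dimensions, it is a bijection onto $\Pi_n\times\mathcal W$.

Since $H(1)\ne0$, for each $f\in\Pi_n$ there is a unique $q_f\in\Pi_n$ with
$g\,h*q_f=f$. It is a fixed linear combination of $f$ and its derivatives, so
$\|q_f\|_{[t]}\le C\|f\|_{[t]}$ for $t\ge1$. On $\Z$ define
\[
x_f=s+q_f,\qquad e_f=g\,h*x_f=f+g\,h*s .
\]
Thus $e_f$ is the output predicted from an estimate $f$ of $p$, and the
controller can compute it. We have $e=e_p+w$ and $\Delta^nq_p=\alpha$.

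\begin{lemma}\label{lem:bdd}
A solution is bounded if and only if $x_p$ is bounded on $k\ge0$. For a
minimum-phase plant there is an exponentially decaying sequence $\tilde h$ with
$x_f(k)=\sum_{j\ge0}\tilde h_je_f(k+r-j)$.
\end{lemma}
\begin{proof}
Write $H=H_1/H_2$ with polynomials in $z^{-1}$ and $H_1(1)\neq0$. Then
$gH_1x_p=H_2e_p$ and $(1-z^{-1})^nx_p=u+\alpha$. By B\'ezout's identity for
$H_1$ and $(1-z^{-1})^n$, the sequence $x_p$ is a finite combination of shifts
of $e_p$ and $u+\alpha$. The converse is clear. For the last claim let
$\tilde h$ be the impulse response of $1/(gz^rH)$. All sequences grow at most
polynomially as $k\to-\infty$, so the convolutions associate.
\end{proof}

\subsection{The effect of quantization}

No controller can change $x_p$ modulo one. For $q\in\Pi_n$ put
\[
\Xi_q(k)=\big(q(k),\Delta q(k),\dots,\Delta^{n-1}q(k)\big)\in\R^n/\Z^n .
\]
Density in this torus refers to the maximum metric. We will use Newton's
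formula $q(k+j)=\sum_{l=0}^n\binom jl\Delta^lq(k)$, valid for all $j\in\Z$.

\begin{lemma}\label{lem:dense}
Let $\Delta^nq=\alpha$. If $\alpha$ is irrational, the values of $\Xi_q$ are
dense. If $\alpha\in\mathcal D$, any $\Lambda$ consecutive values are
$C\Lambda^{-\sigma}$-dense, where $\sigma\in(0,1)$ depends only on $n$, and $C$
only on $n$ and $\alpha$. For $n=1$ they are $C\Lambda^{-1}\ln^22\Lambda$-dense.
\end{lemma}
\begin{proof}
Let $\mu\in\Z^n\setminus\{0\}$ have first nonzero entry $\mu_l$, $0\le l<n$.
Then $\mu\cdot\Xi_q$ is a polynomial of degree $D=n-l$ with leading coefficient
$\gamma=\mu_l\alpha/D!$. Weyl's equidistribution theorem gives the first claim.

Let $\alpha\in\mathcal D$ and $|\mu|_\infty\le Q=\Lambda^{1/8}$. Dirichlet's
theorem gives coprime $a,m$ with $m\le\Lambda^{1/2}$ and
$|m\gamma-a|\le\Lambda^{-1/2}$. Then
$\langle m\mu_l\alpha\rangle\le n!\,\Lambda^{-1/2}$, so $m\ge c\Lambda^{1/8}$.
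Weyl's inequality \cite[Lemma 2.4]{Vaughan} bounds the mean of
$\exp(2\pi i\mu\cdot\Xi_q)$ over $\Lambda$ consecutive integers by
$C_\epsilon\Lambda^\epsilon(m^{-1}+\Lambda^{-1}+m\Lambda^{-D})^{2^{1-D}}$, for
every $\epsilon>0$. This is a negative power of $\Lambda$. By the
Erd\H os--Tur\'an--Koksma inequality \cite[Theorem 1.21]{DT}, the discrepancy is
at most $C/Q$ plus $C\ln^n2Q$ times the largest of these means. The second
claim follows.

For $n=1$ take coprime $a,m$ with $m\le\Lambda$ and $|m\alpha-a|\le1/\Lambda$.
Then $m\ge c\Lambda/\ln^22\Lambda$, and $m$ consecutive values are
$(1/m+1/\Lambda)$-dense.
\end{proof}

The next lemma finds, inside one class of any finite coloring, a family of
times whose futures drift apart at finely graded speeds. It is used on both
sides of the threshold.

\begin{lemma}\label{lem:color}
Let $n\ge2$ and $q\in\Pi_n$, let $1/\eta\ge4$ be an integer, and put
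$\epsilon=\eta^{n(M+1)}$. Color with $M$ colors a set of times on which $\Xi_q$
is $\epsilon$-dense. Then there are $\ell\in[\eta^M,\eta]$, times
$k_0,\dots,k_N$ of one color, numbers $0=v_0\le\dots\le v_N\in[\ell/2,\ell]$
with gaps at most $2\eta\ell$, and polynomials $\varphi_m$ with $\varphi_0=0$,
such that for all $j\in\Z$
\[
\varphi_m(j)\equiv q(k_m+j)-q(k_0+j)\pmod1,\qquad
|\varphi_m(j)-v_mj|\le2n\epsilon(1+|j|)^{n-1}.
\]
The last bound is $O(\eta)$ for $|j|\le1/(\eta\ell)$.
\end{lemma}
\begin{proof}
For each real $v$ choose a time $k(v)$ at which $\Xi_q$ is within $\epsilon$ of
$(0,v,0,\dots,0)$, and give $v$ the color of $k(v)$. Start with $I_1=[0,\eta]$.
Divide $I_m$ into $1/\eta$ equal parts. If color $m$ occurs in every part,
stop. Otherwise let $I_{m+1}$ be a part that omits color $m$. The process stops
at some $m\le M$; put $\ell=\eta^m$. Take a point of color $m$ in each part.
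The $k_i$ are the corresponding times, and the $v_i$ are the distances of these
points from the first. Newton's formula and $|\binom jl|\le(1+|j|)^l$ give the
polynomials.
\end{proof}

Given a sequence $x$ and an integer $J$, the \emph{$J$-color} of time $k$ is
$(\lfloor4x(k-j)\rfloor)_{1\le j\le J}$. Suppose that $x\equiv q\pmod1$, that
$a$ and $b$ have the same $J$-color, that
$\varphi(j)\equiv q(b+j)-q(a+j)\pmod 1$, and that $|\varphi|\le1/2$ on
$\{-J,\dots,-1\}$. Then
\begin{equation}\label{eq:match}
x(b+j)-x(a+j)=\varphi(j),\qquad -J\le j<0,
\end{equation}
because the two sides differ by an integer of modulus less than one.

\begin{theorem}\label{th:coarse}
Let $G>1$ and let $\alpha$ be irrational. Along every bounded solution of
\eqref{eq:plant}, runs of zero readings have bounded length. In particular
$\liminf V(T)/T>0$.
\end{theorem}
\begin{proof}
Suppose not. Shift $x_p$ to the midpoints of longer and longer runs, and pass
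to a pointwise limit using Lemma~\ref{lem:bdd}. We obtain a bounded
$x:\Z\to\R$ with $|g\,h*x|\le1/2$ and $\Delta^nx\equiv\alpha\pmod1$. Hence
$x\equiv q\pmod1$ for some $q\in\Pi_n$ with $\Delta^nq=\alpha$. Choose
$\gamma\in(0,1/2)$ and $J$ such that
\begin{equation}\label{eq:gap}
G(1-\gamma)-g\gamma\|h\|_1-2g\|x\|_\infty\sum_{i>J}|h_i|>1 .
\end{equation}

We claim that \eqref{eq:match} extends to $-J\le j\le j_*$ whenever
$|\varphi|\le\gamma$ on that range. Put $z(j)=x(b+j)-x(a+j)$, so that
$|g\,h*z|\le1$. At the first $j\ge0$ with $z(j)\ne\varphi(j)$ we would have
$|z(j)|\ge1-\gamma$, while the preceding $J$ values of $|z|$ are at most
$\gamma$. By \eqref{eq:gap}, $|g(h*z)(j+r)|>1$. This proves the claim.

If $n=1$, the pigeonhole principle gives $a<b$ of one $J$-color with
$0<\langle(b-a)\alpha\rangle\le\gamma$. The claim applies for every $j_*$ with
a nonzero constant $\varphi$. Thus $x(k+b-a)=x(k)+\varphi$ for all $k\ge a$,
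which contradicts boundedness.

If $n\ge2$, apply Lemmas~\ref{lem:dense} and~\ref{lem:color} to the $J$-colors,
with $\eta$ small, and put $j_*=\lfloor\gamma/(4\eta\ell)\rfloor$. The claim
applies to each pair $k_m,k_{m+1}$, with $\varphi=\varphi_{m+1}-\varphi_m$.
Summing over $m$ gives
\[
x(k_N+j_*)-x(k_0+j_*)=\varphi_N(j_*)\ge\frac{\gamma}{8\eta}-1 .
\]
Letting $\eta\to0$ again contradicts boundedness.
\end{proof}

\subsection{The switched control scheme}

The controller switches between \emph{holding}, which keeps the predicted
output inside the zero bin, and rare \emph{sweeps}, which push it toward the
upper edge of the bin until a miss occurs. There are two variants. Variant A is
for arbitrary zeros and $g\le g_0$, with $g_0$ defined below. Variant B is for
minimum-phase plants with $G<1$.

\emph{Estimation.} At time $k$ let
\[
S_k=\{f\in\Pi_n:\ |e_f(j)-y(j)|\le\tfrac12+\tfrac1k\ \text{ for }\
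\ln^2k\le j\le k\}.
\]
Choose $f_k\in S_k$, and let $R_k$ be the diameter of $S_k$ in
$\|\cdot\|_{[4k]}$. If $k=0$, or $S_k$ is empty or unbounded, put $f_k=0$ and
$R_k=0$.

\emph{Holding an estimate $f$.} Variant A takes $s(k)=-\rho(q_f(k))$. Variant B
takes an integer $s(k)$ minimizing $|e_f(k+r)|$, so that $|e_f(k+r)|\le G/2$.

Variant A also needs a fixed pulse. The translates of $h$ span a dense subspace
of $\ell^2(\Z)$, since $H$ has finitely many zeros on the unit circle. So there
is a finitely supported real sequence $\omega$ with $(h*\omega)(0)=1/2$ and
$|h*\omega|\le1/8$ elsewhere. Put
\[
\pi_0=\rho(\omega/g),\qquad g_0=\frac1{4\|h\|_1(M_0+1)},
\]
where $M_0$ depends only on $H$ and is fixed in the proof of
Theorem~\ref{th:reach}. For Variant B put $\kappa=(1+G)/4$, so that
$G/2<\kappa<1/2$.

\begin{definition}[Probe]
A probe for $f$ with accuracy $\eta$, on a block $B$ of consecutive times, is a
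choice of the integers $s(k)$, $k\in B$, of the following form.

In Variant A, $s=-\rho(q_f)+\pi_0(\cdot-k^*)+\pi_1$ with $|\pi_1|\le M_0$. The
time $k^*$ and the supports of both pulses lie in the middle half of $B$. The
only \emph{test time} is $k^*$.

In Variant B the test times are those of $B+r$, and $e_f\ge-\kappa$ at all of
them.

In both variants, the maximum of $e_f$ over the test times must lie in
$[\frac12-\eta,\frac12]$.
\end{definition}
A probe involves only predicted quantities. If one exists, a finite search at
the start of the block finds it.

\emph{Sweeps.} Fix a design parameter $\beta\in(0,1]$ and put
\[
\lambda=\lambda_n(\beta),\quad a_i=\lambda^i+i^2,\quad
N_i=\lceil a_i^{-3}\exp(\beta a_i)\rceil,\quad
L_i=\lceil a_i^{3}\exp((1-\beta)a_i)\rceil,\quad
T_i=N_iL_i,\quad \eta_i=1/N_i .
\]
Discard finitely many $i$, so that $N_i\ge4$ and $T_{i+1}\ge4T_i$. We have
$\ln T_i=a_i+o(1)$ and, dropping the index,
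\begin{equation}\label{eq:scales}
\eta\asymp T^{-\beta}\ln^3T,\qquad L=\eta T .
\end{equation}
Sweep $i$ divides $[T,2T)$ into $N$ blocks of length $L$. In block
$m=0,\dots,N-1$ it uses the estimate
\[
f_T+c_m,\qquad c_m=(R_T+2\eta)\Big(1-\frac{2m}{N-1}\Big).
\]
It applies a probe for this estimate with accuracy $\eta$ if there is one, and
holds the estimate otherwise. The sweep ends early at the first positive
reading at a test time: at once in Variant B, and after the current block in
Variant A. Outside the sweeps the controller holds $f_k$.

\section{Invariant set analysis}\label{sec:inv}

We first show that the scheme is always bounded, and then that it brings $y$
into $\{0,1\}$ for good whenever probes exist.

Since $w$ decays exponentially, $p\in S_k$ for all large $k$. By
Lemma~\ref{lem:poly}, $R_k$ is then bounded in terms of $n$. Let $\hat f_k$ be
the estimate in use at time $k$, and let $\delta_k=\|\hat f_k-p\|_{[2k]}$. For
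large $k$ we have $\delta_k\le R_k$ outside the sweeps and
$\delta_k\le2R_{T_i}+2\eta_i$ during sweep $i$. So $\limsup\delta_k$ is bounded
in terms of $n$.

\begin{proposition}\label{prop:hold}
In both variants every solution is bounded. In Variant B, $\limsup|e|$ has a
uniform bound independent of $\beta$. If $R_k\to0$, then $\limsup|e|\le1/2$, and
for all large $k$ we have $y(k)\in\{0,1\}$, with $y(k)=0$ unless $k$ is a test
time.
\end{proposition}
\begin{proof}
In Variant B, $|e(k+r)-e_{\hat f_k}(k+r)|\le\delta_k+o(1)$. The predicted value
lies in $[-G/2,G/2]$ when holding and in $[-\kappa,1/2]$ when probing. Together
with Lemma~\ref{lem:bdd}, this proves all the claims.

In Variant A, $x_p(k)$ is the sum of the pulses, a rounding error of modulus at
most $1/2$, and $q_{p-\hat f_k}(k)=O(\delta_k)$. So $x_p$ is bounded. Suppose
$R_k\to0$, so that $\delta_k\to0$. The distance between successive test times
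tends to infinity, and $|g\,h*\pi_0-h*\omega|\le g\|h\|_1/2$. Therefore, away
from test times,
\[
|e(k)|\le\tfrac18+g\|h\|_1(M_0+1)+o(1)\le\tfrac38+o(1).
\]
At test times $e=e_{\hat f_k}+o(1)\to1/2$.
\end{proof}

\begin{theorem}\label{th:inv}
Suppose that, along a solution, all probes requested in all sufficiently late
sweeps exist. Then
\begin{equation}\label{eq:unit}
y(k)\in\{0,1\}\ \text{ for all large }k,\qquad \limsup|e(k)|=\tfrac12,
\end{equation}
and $V(T)=O(\ln\ln T)$. In Variant A, and in Variant B with $r=1$,
\[
V(T)=\frac{\ln\ln T}{\ln\lambda_n(\beta)}+O(1).
\]
\end{theorem}
\begin{proof}
Consider a late sweep $i$, and write $f=f_{T_i}$ and $\eta=\eta_i$. At the test
times of block $m$,
\[
e=e_{f+c_m}-c_m+(p-f)+w,\qquad |p-f|\le R_{T_i},\quad |w|<\eta .
\]
So $e<1/2$ at all test times of the first block, and $e>1/2$ at some test time
of the last block if the sweep gets that far. The first positive reading at a
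test time therefore occurs in some block $m\ge1$. Call its time $\tau_i$. Block
$m-1$ has a test time $\tau$ with $e_{f+c_{m-1}}(\tau)\ge1/2-\eta$ and
$y(\tau)\le0$.

Let $3T_i\le k\le3T_{i+n+1}$ and $\tilde f\in S_k$. The constraints of $S_k$
include all times in $[T_i/2,3T_i]$. Those at $\tau_i$ and $\tau$ give
\[
(\tilde f-f)(\tau_i)\ge c_m-\tfrac1k,\qquad
(\tilde f-f)(\tau)\le c_{m-1}+\eta+\tfrac1k .
\]
Both $f$ and $\tilde f$ fit the readings on $[T_i/2,T_i]$. By
Lemma~\ref{lem:poly}, their difference changes by $O(L_i/T_i)=O(\eta)$ between
$\tau$ and $\tau_i$. Also $c_{m-1}-c_m=O(\eta)$ and $1/k\le\eta$. Hence any two
members of $S_k$ differ by $O(\eta_i)$ at $\tau_i$.

Now let $3T_i\le k\le3T_{i+1}$. Interpolate the difference of two members of
$S_k$ at $\tau_{i-n},\dots,\tau_i$. Since
$|\tau_j-\tau_l|\ge c\max(T_j,T_l)$ for $j\ne l$, we get
\begin{equation}\label{eq:secant}
R_k\le C\,\frac{\eta_{i-n}\,T_{i+1}^{\,n}}{T_{i-n+1}\cdots T_i}
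=\exp\big(-\beta i^2+O(i)\big).
\end{equation}
The terms in $\lambda^i$ have canceled by \eqref{eq:lambda}. Thus $R_k\to0$,
and Proposition~\ref{prop:hold} applies.

Each late sweep produces a miss, and there are no other late misses. In Variant
A it produces exactly one. In Variant B it produces at most $r$, because only
$r-1$ further outputs are already determined when it ends. Finally,
$\ln\ln T_i=i\ln\lambda+o(1)$.
\end{proof}

\begin{remark}
For $n=\beta=1$, \eqref{eq:secant} allows $T_{i+1}\approx T_iT_{i-1}$. This is
the recursion that gives the secant method its golden-ratio order.
\end{remark}

\section{Reachability analysis}\label{sec:reach}

We now show that integer inputs can bring the predicted output very close to
the edge of the zero bin without crossing it. With a lag this is done by a
digit expansion. Otherwise we wait until $q_f$ has a suitable position modulo
one.

\begin{theorem}\label{th:reach}
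The hypothesis of Theorem~\ref{th:inv} holds for every $\xi_0$ in each of the
following cases.
\begin{enumerate}
\item Variant A, a plant with a lag, $\beta=1$, and every $d$.
\item Variant A, a plant without a lag, and $\alpha\in\mathcal D$, with
$\beta=1/2$ if $n=1$ and $\beta$ small if $n\ge2$.
\item Variant B, $n=1$, $H=z^{-1}$, $\beta=1/2$, and $\alpha\in\mathcal D$.
\item Variant B, $\beta$ small, and $\alpha\in\mathcal D$.
\end{enumerate}
How small $\beta$ must be depends only on the plant and on $g$.
\end{theorem}
\begin{proof}
Consider a block of a late sweep, with parameters $T,L,\eta$ as in
\eqref{eq:scales}. Let $f$ be its estimate and $q=q_f$. Then
$\|f-p\|_{[4T]}$ has a uniform bound.

\emph{Case 1.} Put $k^*$ at the center of the block. The sequence
$x_f=x_p+q_{f-p}$ is bounded from time $0$ to the start of the block, and is
$O((1+|k|)^n)$ for $k<0$. So the times before the block contribute $o(1)$ to
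$e_f(k^*)$. With $\pi_1=0$ we would have
$|e_f(k^*)-1/2|\le g\|h\|_1+o(1)$. It is thus enough to approximate any given
$\zeta$ with $|\zeta|\le2\|h\|_1$, to within $\eta/(2g)$, by
$\sum_jh_j\pi_1(k^*-j)$.

Because of the lag, $h_j$ is not eventually zero, and from some index on it
satisfies a recurrence with an invertible companion matrix, of order $\nu$ say.
Divide those indices into consecutive groups of $\nu$, and let $j_l$ maximize
$|h_j|$ in group $l$. Then $0<|h_{j_l}|\le C|h_{j_{l+1}}|$, and $h_{j_l}$ decays
exponentially in $l$. Choose the integers $\pi_1(k^*-j_l)$ successively, each
minimizing the remainder. After step $l$ the remainder is at most
$|h_{j_l}|/2$. So all these integers are bounded by a constant $M_0$ depending
only on $H$, and $O(\ln T)$ steps suffice. They fit in the block, since
$L\asymp\ln^3T$.

\emph{Density in Cases 2--4.} We take $\beta\le1/2$, so that
$L/\sqrt T\to\infty$. On $\lfloor\sqrt T\rfloor$ consecutive times of the
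block, $\Xi_q-\Xi_{q_p}$ is constant up to $O(T^{-1/2})$, by
Lemma~\ref{lem:poly}. By Lemma~\ref{lem:dense}, $\Xi_q$ is $\epsilon_T$-dense on
those times, with $\epsilon_T=CT^{-\sigma/2}$. For $n=1$ we may take
$\epsilon_T=CT^{-1/2}\ln^2T$. Thus $\epsilon_T=o(\eta)$ if $n=1$ and
$\beta=1/2$. For every $n$, taking $\beta$ small makes $\epsilon_T$ negligible
against any prescribed power of $\eta$.

\emph{Case 2.} Let $h$ be supported in $[1,J]$. Let $z(j)\in[0,1)$ be congruent
to $\binom jn\Delta^nq$ modulo one, and define $v$ by
\[
gH(1)v+g(h*z)(0)+g(h*\pi_0)(0)=\tfrac12-\tfrac\eta2 .
\]
For large $T$, $|v|\le3\|h\|_1/H(1)$. Choose $k^*$ within $\sqrt T$ of the
center of the block, with $\Xi_q(k^*)$ within $\epsilon_T$ of $(v,0,\dots,0)$.
By Newton's formula, we can choose the integers $s(k^*+j)$ so that
\[
x_f(k^*+j)=v+z(j)+\pi_0(j)+O(\epsilon_T),\qquad -J\le j\le0 .
\]
This defines a pulse $\pi_1$ bounded by $M_0=3\|h\|_1/H(1)+2$, and it gives
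$e_f(k^*)=1/2-\eta/2+o(\eta)$.

\emph{Case 3.} Here $e_f(k+1)=gx_f(k)$. At some time of the block, $q(k)$ is
within $\epsilon_T$ of $(1-\eta)/(2g)$ modulo one. At that time take
$x_f(k)=(1-\eta)/(2g)+O(\epsilon_T)$. At all other times hold $f$.

\emph{Case 4.} Let $x$ and $E$ be what $x_f$ and $e_f$ would be if $f$ were
held forever from the start of the block. By Proposition~\ref{prop:hold}, for
large $T$ the sequence $E$ has a uniform bound on $[T/2,\infty)$. Before that it
is $O((1+|k|)^n)$. Hence $|E(k-j)|\le C(1+j)^{n+1}$ for $k\ge T$ and $j\ge0$.
The constant is uniform, since the extra power absorbs the non-uniform one when
$k-j<T/2$. By Lemma~\ref{lem:bdd}, $x$ satisfies a bound of the same form.

Let $a,b$ be times of the block and $\varphi$ a polynomial, as in
\eqref{eq:match}, with $|\varphi(j)|\le(1+|j|)^n$ for $j<0$. Put
$z(j)=x(b+j)-x(a+j)-\varphi(j)$ for $j<0$, and $z(j)=0$ for $j\ge0$. Then $z$
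vanishes for $j\ge-J$, and so
\begin{equation}\label{eq:trans}
|g(h*z)(j)|\le C\theta^{J+j},\qquad j\ge0,
\end{equation}
with $\theta<1$ and $C$ uniform and independent of $J$. Fix $J$ so that
$C\theta^J/(1-\theta)\le(1-G)/8$. The number $M$ of possible $J$-colors now
depends only on the plant and on $g$. We choose $\beta$ small in terms of $M$.

\emph{Suppose $n\ge2$.} Apply Lemma~\ref{lem:color}, with $\eta^2$ in place of
$\eta$, to the first $\lfloor\sqrt T\rfloor$ times of the block. Put
\[
j_*=\Big\lceil\frac2{gH(1)\ell}\Big\rceil,\qquad \zeta_m=gH(1)v_mj_* .
\]
Then $c\eta^{-2}\le j_*\le C\eta^{-2M}=o(L)$. The numbers $\zeta_m$ are bounded,
and go from $0$ to at least $1$ in steps $O(\eta^2)$. Consider the input that
holds $f$ before $k_m$, then sets
\[
x_f(k_m+j)=x(k_0+j)+\varphi_m(j),\qquad 0\le j\le j_*-r,
\]
and then holds $f$ again. It is integer valued, by the congruence in
Lemma~\ref{lem:color}. With $a=k_0$ and $b=k_m$ we have, for $r\le j\le j_*$,
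\begin{equation}\label{eq:replay}
e_f(k_m+j)=E(k_0+j)+\zeta_m\,j/j_*+O(\eta^2)+g(h*z)(j),
\qquad |E(k_0+j)|\le G/2 .
\end{equation}
In particular $e_f\ge-\kappa$. The function
$\Psi(\zeta)=\max_{r\le j\le j_*}(E(k_0+j)+\zeta j/j_*)$ is $1$-Lipschitz, and
$\Psi(0)\le G/2<1/2<1-G/2\le\Psi(1)$. Choose $m$ with
$\Psi(\zeta_m)=1/2-\eta/2+O(\eta^2)$. For $j\le\sqrt{j_*}$ the maximum in $\Psi$
is not attained, and \eqref{eq:replay} is less than $\kappa$. For
$j>\sqrt{j_*}$ the last term of \eqref{eq:replay} is $o(\eta)$, by
\eqref{eq:trans}. So the maximum of $e_f$ is $1/2-\eta/2+o(\eta)$, and the
input is a probe.

\emph{Suppose $n=1$.} By density there is $1\le Q\le\sqrt T$ with
$Q\Delta q\in[\eta^2,2\eta^2]$ modulo one. Among $M+1$ times spaced by $Q$ at
the start of the block, two times $a<b$ have the same color. They satisfy
\eqref{eq:match} with a constant $\varphi\in[\eta^2,2M\eta^2]$. Hold $f$ before
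$b$, and then set $x_f(b+j)=x_f(a+j)+\varphi$ for $j\ge0$. This input is integer
valued, and
\begin{equation}\label{eq:period}
e_f(b+j)-e_f(a+j)=gH(1)\varphi+g(h*z)(j),\qquad j\ge0 .
\end{equation}
We have $|e_f|\le G/2$ on $[a+r,b+r)$. By \eqref{eq:trans}, $m$ periods of
length $b-a$ later, $e_f$ is within $G/2+(1-G)/8$ of $mgH(1)\varphi$. Thus $e_f$
stays above $-\kappa$, and first exceeds $1/2$ at a time $k$ reached after
$\Theta(\eta^{-2})$ periods. This takes $O(\sqrt T\eta^{-2})=o(L)$ steps. By
\eqref{eq:period}, one period before $k$ we have $e_f\ge1/2-O(\eta^2)$.
Returning to holding at time $k-r$ therefore gives a probe.
\end{proof}

\section{Analysis of the miss times}\label{sec:lower}

In this section the controller is arbitrary. The argument has two parts. Past
misses cannot have made the set of consistent polynomials too small. A set that
is not too small forces the next $n+1$ misses to come soon.

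Fix $w$ in \eqref{eq:dec} and let $p$ vary. By Fubini's theorem it suffices to
argue for almost every $p$.

\begin{definition}[Cell]
A cell at time $t$ is a nonempty set of all $p\in\Pi_n$ that produce given
readings $y(0),\dots,y(t)$. Along a solution, a time $k$ is \emph{exposed} if
some member of its cell at time $k-1$ would produce a miss at time $k$.
\end{definition}

There are countably many cells. On a cell at time $t$, the difference
$e(k)-p(k)$ does not depend on $p$ for $k\le t+1$. So cells are convex, and two
members of a cell differ by at most $1$ at $0,\dots,t$. Let $t_0=2n+2$. By
Lemma~\ref{lem:poly}, a cell at a time $t\ge t_0$ is bounded and allows at most
$C$ values of $y(t+1)$. Two members of a cell that never miss again differ by a
bounded polynomial, hence by a constant. It follows that almost every $p$ has
infinitely many misses.

\begin{lemma}\label{lem:future}
Let $K$ be a cell at a time $t_*\ge t_0$, and let $0\le m\le n$. Let
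$p_0\in\Pi_n$, let $\Omega$ be monic of degree $m$ with all roots in $[0,t_*]$,
and put $F=\{f\in\Pi_{n-m}:p_0+\Omega f\in K\}$. For $f\in F$ let
$\tau_m<\dots<\tau_n$ be the first $n-m+1$ misses of $p_0+\Omega f$ after
$t_*$. Then, with $\psi_l(t)=t^l/\ln^2t$,
\[
\int_F\ \prod_{l=m}^n\psi_l(\tau_l)\,df\le C,
\]
where $C$ depends only on $n$. The integrand is taken to be zero if there are
too few misses.
\end{lemma}
\begin{proof}
For $t\ge t_*$ let $F_t$ be the set of $f\in F$ with no miss in $(t_*,t]$. Let
$W_t$ be the length of the interval $\{f(t):f\in F_t\}$, or $0$ if it is empty.
If $f,\tilde f\in F_t$, then Lemma~\ref{lem:poly} applies to
$\Omega\cdot(f-\tilde f)$. Divide by the monic polynomial $t^{-m}\Omega(tz)$,
whose roots lie in $[0,1]$. This shows that $t^m(f-\tilde f)(tz)$ has bounded
coefficients. Hence $W_t\le Ct^{-m}$, and $f-\tilde f$ changes by at most
$Ct^{-m-1}$ from $t$ to $t+1$.

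On $F_{t-1}$ the reading $y(t)$ is a monotone function of $f(t)$. The pieces of
$F_{t-1}$ with different readings therefore have disjoint intervals of values
$f(t)$. Let $D_t$ be the total length of the intervals with nonzero reading.
Then
\[
D_t\le W_{t-1}-W_t+Ct^{-m-1}.
\]
Since $\psi_m(t+1)-\psi_m(t)\le Ct^{m-1}/\ln^2t$, summation by parts gives
\begin{equation}\label{eq:depth}
\sum_{t>t_*}\psi_m(t)D_t\le\psi_m(t_*+1)W_{t_*}
+C\sum_{t>t_*}\frac1{t\ln^2t}\le C .
\end{equation}

For $m=n$, $f$ is a constant and \eqref{eq:depth} is the claim. For $m<n$ use
downward induction. On a piece with $\tau_m=t$ and given $y(t)$, write
$f(k)=v+(k-t)f_1(k)$. This change of variables has Jacobian one. For fixed $v$,
the integral of $\prod_{l>m}\psi_l(\tau_l)$ over $f_1$ is at most $C$, by the
induction hypothesis for the new cell, $p_0+v\Omega$ and $(k-t)\Omega$.
Integrate over $v=f(t)$, sum over the pieces, and apply \eqref{eq:depth}.
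\end{proof}

\begin{theorem}\label{th:lower}
For every controller and almost every $(\xi_0,d)$,
\begin{equation}\label{eq:lower}
V(T)\ge\frac{\ln\ln T}{\ln\lambda_n(\beta)}-O(1)
\end{equation}
with $\beta=1$. If $n=1$ and the plant has no lag, then \eqref{eq:lower} holds
with $\beta=1/2$ for almost every $(\xi_0,d)$ whose solution is bounded.
\end{theorem}
\begin{proof}
\emph{Step 1: future misses against past misses.} Fix a cell $K_0$ at time
$t_0$. For $p\in K_0$ let $t_1<t_2<\cdots$ be the misses after $t_0$, let $K_i$
be the cell of $p$ at time $t_i$, and let $\nu_i\ge1$ be the number of exposed
times in $(t_{i-1},t_i]$. Put
\[
\Theta_i=\prod_{j=1}^i\frac1{\nu_j\ln^22\nu_j},\qquad
\Phi_i=\prod_{l=0}^n\psi_l(t_{i+1+l}).
\]
The history up to $t_j$ is determined by the history up to $t_{j-1}$, the
number $\nu_j$, and one of at most $C$ readings. So the sum of $\Theta_i$ over
all possible histories is at most $C^i$. This, and Lemma~\ref{lem:future} with
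$m=0$, give respectively
\begin{equation}\label{eq:two}
\int_{K_0}\frac{\Theta_i}{\vol K_i}\,dp\le C^i,\qquad
\int_{K_0}\Phi_i\vol K_i\,dp\le C\vol K_0 .
\end{equation}
Cells of volume zero form a null set and are ignored. By Markov's inequality
and the Borel--Cantelli lemma, for almost every $p$ both integrands are at most
$C^i$ for all $i\ge1$, with a larger $C$ depending on $p$. Multiplying them,
\begin{equation}\label{eq:master}
\Phi_i\,\Theta_i\le C^i .
\end{equation}

\emph{Step 2: solving the inequality.} Suppose that
\begin{equation}\label{eq:nu}
\nu_j\le Ct_j^{\beta}\ln^3t_j\quad\text{for all }j,
\end{equation}
which is trivial for $\beta=1$. Put $X_j=\ln t_j>1$ and $Y_i=X_1+\dots+X_i$.
Taking logarithms in \eqref{eq:master},
\begin{equation}\label{eq:rec}
\sum_{l=1}^nlX_{i+1+l}\le\beta Y_i+C\sum_{j\le i+n+1}(1+\ln X_j).
\end{equation}
In particular $X_{i+n+1}\le Y_i+Ci\sqrt{X_{i+n+1}}$, so
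$X_{i+1}\le X_{i+n+1}\le2Y_i+Ci^2$. Hence $Y_i\le C3^i$, and the last term of
\eqref{eq:rec} is $O(i^2)$.

Let $\lambda=\lambda_n(\beta)$ and $Z_I=\sum_{j\le I}\lambda^{-j}X_j$. Multiply
\eqref{eq:rec} by $\lambda^{-i}$ and sum over $1\le i\le I$. We obtain
\[
Z_I\sum_{l=1}^nl\lambda^{l+1}\le
\frac{\beta}{\lambda-1}\big(\lambda Z_I-\lambda^{-I}Y_I\big)+C .
\]
The terms in $Z_I$ cancel by \eqref{eq:lambda}. Therefore
$\ln t_I\le Y_I\le C\lambda^I$, which gives \eqref{eq:lower}.

\emph{Step 3: plants without a lag.} Let $n=1$, let $h$ have finite support,
and consider a bounded solution with $\alpha\in\mathcal D$. We prove
\eqref{eq:nu} with $\beta=1/2$. It suffices to show that at most
$C\sqrt T\ln^3T$ times up to $T$ are exposed and have reading zero. We count
those at which a positive reading was possible; the negative case is symmetric.

Let $t_0<k<k'$ be two such times. Let $p+\varphi$ be a member of the cell at
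time $k'-1$ that would give a positive reading at $k'$. Then
$e(k)+\varphi(k)<1/2\le e(k')+\varphi(k')$. By Lemma~\ref{lem:poly},
$|\varphi(k')-\varphi(k)|\le C(k'-k)/k'\le C\ln(k'/k)$. So $e(k)+C\ln k$
increases along these times. Since $|e|<1/2$ there, the total variation of $e$
along any subsequence of them, up to time $T$, is $O(\ln T)$.

For large $k$ we have $w(k)=0$, and hence
\[
e(k)=gH(1)x_p(k)+g\sum_jh_j\big(x_p(k-j)-x_p(k)\big).
\]
Each difference $x_p(k-j)-x_p(k)$ lies in $\Z-j\alpha$, and is bounded by
Lemma~\ref{lem:bdd}. So the last sum takes finitely many values. Sort our times
into classes according to its value. If $k<k'$ are in one class and
$k'-k\le\sqrt T$, then
\[
|e(k')-e(k)|\ge gH(1)\langle(k'-k)\alpha\rangle\ge\frac c{\sqrt T\ln^2T}.
\]
By the bound on the variation, a class has $O(\sqrt T\ln^3T)$ such gaps between
consecutive members. It has at most $\sqrt T$ longer gaps. This proves
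\eqref{eq:nu}.
\end{proof}

\begin{remark}
The case $\beta=1$ does not use that $u$ is an integer, so it also holds for an
ideal actuator. The square root in Step 3 is the one known for monotone
subsequences of the fractional parts of $k\alpha$ \cite{BS}.
\end{remark}

The same method shows what happens in the setting of \cite{PTLP}.

\begin{proposition}\label{prop:crit}
Let $n=1$, $H=z^{-1}$ and $g=1$. For every controller and almost every
$(\xi_0,d)$, $V(T)\ge c\ln T/\ln\ln T$ for all large $T$.
\end{proposition}
\begin{proof}
Here $e\equiv p\pmod1$. Let $\alpha\in\mathcal D$, let $p+\varphi$ be in the
cell of $p$ at time $k-1$, and put $\epsilon=Ck^{-1}\ln^2k$. By
Lemma~\ref{lem:dense}, each of $[0,k/3]$ and $[2k/3,k-1]$ contains a time at
which $e$ is within $\epsilon$ of the upper edge of its bin, and a time at
which it is within $\epsilon$ of the lower edge. So $|\varphi|\le\epsilon$ at
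some real point of each interval, and $|\varphi(k)|\le C\epsilon$. An exposed
time with reading zero thus satisfies $\langle p(k)-1/2\rangle\le C\epsilon$.
Since $\alpha\in\mathcal D$, there are $O(\ln^4T)$ such times in $[T,2T]$.
Hence $\nu_j\le C\ln^5t_j$. The first bound in \eqref{eq:two} then gives
$\vol K_i\ge(C\ln t_i)^{-6i}$ for almost every $p$. The readings at times $0$
and $t_i$ give $\vol K_i\le1/t_i$. So $i\ge c\ln t_i/\ln\ln t_i$.
\end{proof}

Theorems~\ref{th:coarse}, \ref{th:inv}, \ref{th:reach} and~\ref{th:lower},
with Proposition~\ref{prop:hold}, combine into the main result.

\begin{corollary}[Main result]\label{cor:main}
Consider the plant \eqref{eq:plant}, and write $\lambda_n=\lambda_n(1)$. Every
controller has $V(T)\ge\ln\ln T/\ln\lambda_n-O(1)$ for almost every
$(\xi_0,d)$. There is $g_0>0$, depending only on $H$, such that the following
hold.
\begin{enumerate}
\item If $G>1$ and $d/g$ is irrational, every bounded solution has
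$V(T)=\Theta(T)$.
\item If the plant is minimum phase and $G<1$, or if $g\le g_0$, some
controller achieves $V(T)=O(\ln\ln T)$ for every $\xi_0$ and every $d$ with
$d/g\in\mathcal D$.
\item If the plant has a lag and $g\le g_0$, some controller achieves
\[
V(T)=\frac{\ln\ln T}{\ln\lambda_n}+O(1)
\]
for every $\xi_0$ and every $d$.
\item Let $n=1$. If the plant has no lag and $g\le g_0$, or if $H=z^{-1}$ and
$g<1$, some controller achieves
\[
V(T)=\frac{\ln\ln T}{\ln\frac{1+\sqrt3}2}+O(1)
\]
for every $\xi_0$ and every $d$ with $d/g\in\mathcal D$. For every controller
whose solutions are bounded, this expression is a lower bound for almost every
$(\xi_0,d)$.
\end{enumerate}
The controllers in 2)--4) keep all solutions bounded, and satisfy
\eqref{eq:unit} for the stated $(\xi_0,d)$. The implied constants may depend on
$(\xi_0,d)$.
\end{corollary}

\begin{remark}
We have $\lambda_1=(1+\sqrt5)/2$, $\lambda_2\approx1.234$ and
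$\lambda_3\approx1.126$. For the plant $1/(z-1)$ with $g<1$, the optimal count
is about $3.21\ln\ln T$, however small $g$ is. For $1/((z-1)(z-a))$ with
$0<|a|<1$ and a fine enough actuator, it is about $2.08\ln\ln T$, the same as
with an ideal actuator. A lag therefore reduces the number of misses, because
it lets past inputs act as extra digits of the actuator.
\end{remark}

\section{Conclusions and future work}\label{sec:end}

For minimum-phase plants with integrators and otherwise stable poles, and for
almost every constant disturbance and initial state, $G=1$ separates a positive
frequency of misses from a doubly logarithmic count. For fine actuators the
optimal count was found up to an additive constant, for every plant with a lag
and every plant with one integrator.

Several cases remain open. For $n\ge2$ without a lag we have the order of
$V(T)$ but not the constant. The same is true for minimum-phase plants with
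$g_0<g<1/|h_r|$, other than the pure integrator. We have not determined the
threshold for plants that are not minimum phase, or the behavior of general
plants at $G=1$. Finally, the results are limits of performance: the
controllers use an exact model and growing memory, and the disturbance is
exactly constant. The effects of noise, model error and finite memory require
further study.

\end{document}
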